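\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}
\mainmatter
\title{A Short Proof of the Limit Cut Theorem\\ for Rank-Modulated Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Limit Cut Theorem for RMD Graphs}
\institute{}
\maketitle

\begin{abstract}
In a rank-modulated degree (RMD) graph, each sample point is joined to a number of nearest neighbors that grows with its estimated density rank. Qian, Saligrama and Zhao introduced these graphs and identified the limit of their RatioCut across a hyperplane. Existing arguments for this limit compute the expected cut and then show that the cut concentrates. We give a short proof that needs neither step. We write the rank and the cut exactly as integrals against a histogram of the sample. One binomial tail bound controls the histogram, and both limits then follow by bounded convergence. The proof treats the actual data-dependent degrees and uses no derivatives of the density. It gives almost sure convergence for $\log n\ll k\ll n$ in every dimension.
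\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

The large-sample limit of a graph cut shows which partitions a graph construction favors. Maier, von Luxburg and Hein \cite{MLH08,MLH13} computed this limit for $k$-nearest neighbor ($k$-NN) graphs. Qian, Saligrama and Zhao \cite{QSZ12} proposed RMD graphs to make cuts through density valleys cheaper. Their main result, the limit cut theorem \cite[Thm.~2]{QSZ12}, quantifies the gain. It rests on the consistency of the ranks \cite[Thm.~1]{QSZ12}, a question that comes from anomaly detection \cite{ZS09}.

The proof outlined in \cite{QSZ12} adapts the method of Maier et al., and the later version \cite{AQS17} keeps the same plan. Another line of work compares graphs with the continuum through transport maps \cite{GTS16}. Garc\'ia Trillos \cite{GT19} obtained variational limits of $k$-NN cuts in this way, using $\infty$-optimal transport estimates. For graphs of fixed radius, M\"uller and Penrose \cite{MP20} replaced such estimates by binning at an intermediate scale. Caroccia, Chambolle and Slep\v{c}ev \cite[Lemma~3.1]{CCS20} recast the binning as a transport from a histogram to the sample. Related ideas are applied to $k$-NN Laplacians in \cite{CGT22}.

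We borrow the histogram and its transport map from \cite{CCS20}, and prove the little we need about them. Our contribution is to observe that, on a grid aligned with the hyperplane, they reduce each theorem of \cite{QSZ12} to the pointwise limit of one bounded integrand. Section~2 recalls the RMD graph and explains where the earlier proofs spend their effort. Section~3 sets up the histogram, and Section~4 states the theorems. The Appendix contains complete proofs.

\section{Limit Cuts \& Data-Dependent Degrees}\label{sec:rmd}

Let $x_1,x_2,\ldots$ be i.i.d.\ points of $\Rd$ with law $\mu$ and density $f$, and let $V=\{x_1,\ldots,x_n\}$. Write $a_n\ll b_n$ for $a_n/b_n\to0$. Throughout, $\lambda\in(0,1)$ is fixed, and $k=k_n$ and $l=l_n$ are integers with
\begin{equation}\label{eq:range}
\log n\ll k\ll n,\qquad \log n\ll l\ll n .
\end{equation}

\noindent{\bf Ranks and Degrees:}
For $x\in\Rd$, let $D_{(j)}(x)$ be the $j$-th smallest distance from $x$ to a point of $V\setminus\{x\}$. Following \cite{QSZ12}, define
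\[
G(x)=\frac1l\sum_{j=l-\lfloor (l-1)/2\rfloor}^{l+\lfloor l/2\rfloor}D_{(j)}(x),
\qquad
R(x)=\frac1n\sum_{i=1}^n\I{G(x)\le G(x_i)},
\]
\[
\deg(x)=\big\lceil k\big(\lambda+2(1-\lambda)R(x)\big)\big\rceil,
\qquad r(x)=D_{(\deg(x))}(x).
\]
Note that $\lambda k\le\deg(x)\le2k$. The unweighted RMD graph has an edge from each $x_i$ to each of its $\deg(x_i)$ nearest neighbors. Almost surely no two interpoint distances are equal, so these neighbors are the other sample points within distance $r(x_i)$.

\medskip\noindent{\bf Cut Values:}
A hyperplane $S$ splits $V$ into $V^+$ and $V^-$. As in \cite{MLH13} and the analysis in \cite{QSZ12}, $Cut_n(S)$ counts the edges that cross $S$ in either direction, and
\[
RatioCut_n(S)=Cut_n(S)\left(\frac1{|V^+|}+\frac1{|V^-|}\right).
\]

\noindent{\bf Why are the existing proofs long?}
They treat the mean and the fluctuations of each statistic separately. In \cite{QSZ12} the mean cut is an integral over the law of a nearest neighbor radius. This radius has to be replaced by its typical value, and the result is evaluated through spherical caps. McDiarmid's inequality then handles the fluctuations. The ranks need their own argument, with a block decomposition of the sample, a bias estimate and three concentration inequalities. There is also the dependence between degrees, since each rank involves the whole sample. The cut computation in \cite{QSZ12} sets this aside by using the limiting ranks in place of $R$.

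We instead fix one realization of the sample for which the histogram converges. The analysis of ranks and cuts is then deterministic, so dependence plays no role.

\section{Histogram Representation: Main Steps}\label{sec:steps}

Choose coordinates so that $S=\{x:x\cdot e=0\}$, where $e$ is the last coordinate vector. Let $N(A)=|V\cap A|$.

\medskip\noindent{\bf (1) Binning:}
Define $h=h_n$ by $nh^d=\sqrt{\min(k,l)\log n}$. By Eq.~(\ref{eq:range}), $h\to0$ and
\begin{equation}\label{eq:h}
\log n\ll nh^d\ll\min(k,l).
\end{equation}
Partition $\Rd$ into the half-open cubes of the grid $h\mathbb{Z}^d$. On each cube $Q$, define the histogram and its mean by
\[
f_n=\frac{N(Q)}{nh^d},\qquad \bar f_n=\frac{\mu(Q)}{h^d}.
\]

\noindent{\bf (2) Tiling:}
Slice each occupied cube $Q$ into $N(Q)$ slabs of equal volume, one for each sample point in $Q$. Let $T=T_n$ send each slab to its sample point, and put $Tx=x$ on empty cubes. Then
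\begin{equation}\label{eq:move}
|Tx-x|\le\sqrt d\,h .
\end{equation}
No cube straddles $S$, and almost surely no sample point lies on $S$. Hence $Tx$ is on the same side of $S$ as $x$ for every $x\notin S$.

\medskip\noindent{\bf (3) Sums as Integrals:}
The integral of $f_n$ over each slab is $1/n$. So for every function $\varphi$, even one that depends on the sample,
\begin{equation}\label{eq:sum}
\frac1n\sum_{i=1}^n\varphi(x_i)=\int\varphi(Tx)f_n(x)\,dx .
\end{equation}
The rank is a single sum over the sample and the cut is a double sum. We apply Eq.~(\ref{eq:sum}) once to the former and twice to the latter.

\section{Analysis}\label{sec:thm}

Let $C$ be the support of $f$, let $\Omega$ be its interior, and let $C^\pm$ be its parts on the two sides of $S$. Write $B(x,a)$ for a closed ball, $\Leb$ for Lebesgue measure, and $\eta_d=\Leb(B(0,1))$, with $\eta_0=1$. Surface measure on $S$ is denoted $ds$; for $d=1$ it is a unit point mass. We assume the following.

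\begin{itemize}
\item[(A1)] $C$ is compact and $\Leb(\partial C)=0$. The density is continuous on $\Omega$, vanishes off $C$, and satisfies $0<f_{\min}\le f\le f_{\max}$ on $C$. There are $\gamma,a_0>0$ with $\Leb(B(x,a)\cap C)\ge\gamma a^d$ for all $x\in C$ and $a\le a_0$.
\item[(A2)] $f$ has no flat parts: $\mu\{f=c\}=0$ for every $c$.
\item[(A3)] $\mu(C^\pm)>0$, and $S\cap\partial C$ has surface measure zero.
\end{itemize}

Conditions (A1) and (A3) follow from the standing assumptions of Maier et al.\ (see \cite[Sec.~2]{MLH13}), which \cite{QSZ12} adopts. Condition (A2) weakens the regularity condition $\mu\{|f-f(x)|<\sigma\}=O(\sigma)$. That condition is used for the ranks in \cite{QSZ12} and is written out as a hypothesis of both theorems in \cite{AQS17}. It cannot simply be dropped; see Sec.~\ref{subsec:comments}. Put
\[
p(y)=\mu\{x:f(x)\le f(y)\},\qquad \rho(y)=\lambda+2(1-\lambda)p(y).
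\]

We begin with the ranks. We let the point move with $n$, because this is the form needed for the cut.

\begin{theorem}\label{thm:rank}
Assume (A1), (A2) and Eq.~(\ref{eq:range}). Almost surely, for every $y\in\Omega$ and every sequence $y_n\to y$, we have $R(y_n)\to p(y)$.
\end{theorem}

The main result is the limit cut theorem.

\begin{theorem}\label{thm:cut}
Assume (A1)--(A3) and Eq.~(\ref{eq:range}). Almost surely,
\[
\frac1k\sqrt[d]{\frac nk}\,RatioCut_n(S)\longrightarrow
C_d\left(\frac1{\mu(C^+)}+\frac1{\mu(C^-)}\right)
\int_{S\cap C}f(s)^{1-\frac1d}\rho(s)^{1+\frac1d}\,ds,
\]
where $C_d=\dfrac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}}$.
\end{theorem}

For $d\ge2$ the range of $k$ is that of \cite{QSZ12}. For $d=1$ it is larger, since \cite{QSZ12} requires $k\gg\sqrt n$. The range of $l$ includes $l=k$ and all powers $n^\alpha$ with $0<\alpha<1$.

\subsection{Comments on the Theorems}\label{subsec:comments}

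These comments refer to the proofs in the Appendix, which do not depend on them.

\medskip\noindent{\bf (1) Other Degrees:}
The proof of Theorem~\ref{thm:cut} uses only two facts about the degrees. They lie in $[\lambda k,2k]$, and for almost every $s\in S\cap\Omega$ we have $\deg(z_n)/k\to\rho(s)$ whenever $z_n\to s$. So it covers constant degrees, and the prescribed degrees $\lceil k\rho(x_i)\rceil$ whenever $\rho$ is continuous at almost every point of $S\cap\Omega$. Neither case needs (A2).

\medskip\noindent{\bf (2) Resampled Ranks:}
In practice \cite{QSZ12} averages the ranks over a fixed number of random splits of the sample into halves. Each half is i.i.d., and the proof of Lemma~\ref{lem:hist} uses no relation between the samples for different $n$. Both lemmas therefore hold for each half. The proof of Theorem~\ref{thm:rank} applies with $T$ and $f_n$ built from one half and $G$ from the other. Theorem~\ref{thm:cut} follows by (1).

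\medskip\noindent{\bf (3) Undirected Graphs and NCut:}
For the symmetric or mutual graph, replace $r(Tx)$ in Eq.~(\ref{eq:exact}) by the maximum or minimum of $r(Tx)$ and $r(Ty)$. The limit is unchanged if each edge is counted in both orientations. For NCut, the size $|V^\pm|$ is replaced by the sum of the degrees in $V^\pm$. Eq.~(\ref{eq:sum}), Theorem~\ref{thm:rank} and bounded convergence give
\[
\frac1{nk}\sum_{x_i\in V^\pm}\deg(x_i)\longrightarrow\int_{C^\pm}\rho(x)f(x)\,dx .
\]
In general this differs from the value $\mu(C^\pm)$ stated in \cite{QSZ12,AQS17}. RatioCut is not affected.

\medskip\noindent{\bf (4) Flat Densities:}
Theorem~\ref{thm:cut} is false without (A2). Let $f$ be uniform on $[0,1]$, so that $\rho=2-\lambda$. By (1), the stated limit is that of the graph with constant degree $\lceil(2-\lambda)k\rceil$, which contains the RMD graph. Let $k^2\Delta_n(\tau)$ count the edges of the larger graph that cross the point $\tau$ and are missing from the RMD graph. The theorem would give $\Delta_n(\tau)\to0$ for each $\tau\in(0,1)$.

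Almost surely, two values $G(x_i)$ tie only if they are the same linear form in the sample. The two points are then at most $3l$ places apart in sorted order. Hence $n/2-o(n)$ points have $R\le1/2$, and so have degree at most $k$. Each misses at least $(1-\lambda)k$ edges, and for large $n$ these are longer than $k/(3n)$ by Eq.~(\ref{eq:count}). Summing their lengths gives $\int_0^1\Delta_n\ge(1-\lambda)/6-o(1)$. But $\Delta_n$ is uniformly bounded for large $n$, by Lemma~\ref{lem:nn}(b) and Eq.~(\ref{eq:count}). This contradicts bounded convergence.

\section{Conclusions}

Rank consistency and the limit cut theorem for RMD graphs both follow from the convergence of one histogram. Once the sums are written as integrals, it suffices to know the limit of each integrand almost everywhere. No expected cut, bias rate or bounded-difference estimate is needed. Near the boundary of the support, a crude bound on edge lengths is enough.

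\section*{Appendix: Proofs of Theorems}

We use two lemmas, stated and proved at the end. Fix a realization for which Lemma~\ref{lem:hist} holds, the interpoint distances are distinct, and all sample points lie in $C\setminus S$. The sequences chosen below may depend on this realization. Call an integer sequence $j=j_n$ \emph{admissible} if $nh^d\ll j\ll n$. By Eq.~(\ref{eq:h}), every integer sequence in $[l/2,3l/2]$ or in $[\lambda k,2k]$ is admissible.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:rank}:}
By Eq.~(\ref{eq:sum}),
\[
R(y_n)=\int\I{G(y_n)\le G(Tx)}\,f_n(x)\,dx .
\]
Fix $x\in\Omega$. Then $Tx\to x$ by Eq.~(\ref{eq:move}). The ratio $G(Tx)/G(y_n)$ lies between the smallest and the largest of the ratios $D_{(j)}(Tx)/D_{(j)}(y_n)$ with $l/2\le j\le3l/2$. Applying Lemma~\ref{lem:nn}(a) to the minimizing and the maximizing $j$ gives
\[
G(Tx)/G(y_n)\longrightarrow\big(f(y)/f(x)\big)^{1/d}.
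\]
By Lemma~\ref{lem:hist}, the integrand therefore tends to $\I{f(x)\le f(y)}f(x)$ if $x\in\Omega$ and $f(x)\ne f(y)$. It tends to $0$ if $x\notin C$. The remaining $x$ form a Lebesgue null set by (A1) and (A2). The integrands are uniformly bounded and vanish outside a fixed bounded set. Bounded convergence gives $R(y_n)\to p(y)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:cut}:}
Let $\eps=(k/n)^{1/d}$, so that $h\ll\eps\ll1$. Applying Eq.~(\ref{eq:sum}) to both endpoints of an edge, and using that $T$ preserves sides, we get
\[
Cut_n(S)=n^2\iint\I{(x\cdot e)(y\cdot e)<0}\,\I{|Tx-Ty|\le r(Tx)}\,f_n(x)f_n(y)\,dx\,dy .
\]
Substitute $x=s+\eps te$ and $y=x+\eps v$, with $s\in S$, $t\in\mathbb{R}$ and $v\in\Rd$. This is the usual rescaling for nonlocal perimeters (cf.\ \cite{GTS16}). The Jacobian is $\eps^{d+1}$, and $n^2\eps^{d+1}=nk\eps$. Hence
\begin{equation}\label{eq:exact}
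\frac{Cut_n(S)}{nk\eps}=\int_S\int_{\Rd}\int_{\mathbb{R}}
\I{t(t+v\cdot e)<0}\,\I{|Tx-Ty|\le r(Tx)}\,f_n(x)f_n(y)\,dt\,dv\,ds .
\end{equation}

\emph{Domination.} Let $n$ be large. The integrand is at most $(f_{\max}+1)^2$. Where it is nonzero, $Tx$ is a sample point, so Lemma~\ref{lem:nn}(b) gives $r(Tx)\le D_{(2k)}(Tx)\le2M\eps$. With Eq.~(\ref{eq:move}), the two indicators force $|t|\le|v|\le2M+1$, and then $s$ is within distance $1$ of $C$. So the integrands vanish outside a fixed bounded set.

\emph{Pointwise limit.} Fix $(s,t,v)$ with $s\notin\partial C$; by (A3) this excludes a null set. The points $x$, $y$ and $Tx$ all tend to $s$. By Lemma~\ref{lem:hist}, $f_n(x)f_n(y)\to f(s)^2$, which is zero unless $s\in\Omega$. For $s\in\Omega$, Theorem~\ref{thm:rank} gives $\deg(Tx)/k\to\rho(s)$. Lemma~\ref{lem:nn}(a) with $j=\deg(Tx)$ then gives
\[
\frac{r(Tx)}{\eps}\longrightarrow b(s):=\left(\frac{\rho(s)}{\eta_df(s)}\right)^{1/d}.
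\]
Also $|Tx-Ty|/\eps\to|v|$ by Eq.~(\ref{eq:move}). So the second indicator tends to $\I{|v|<b(s)}$, except on the null set where $|v|=b(s)$.

\emph{Integration.} The first indicator has integral $|v\cdot e|$ over $t$. Slicing the ball orthogonally to $e$ gives
\[
\int_{|v|<b}|v\cdot e|\,dv=2\eta_{d-1}\int_0^b w\,(b^2-w^2)^{\frac{d-1}2}\,dw=\frac{2\eta_{d-1}}{d+1}\,b^{d+1}.
\]
Bounded convergence in Eq.~(\ref{eq:exact}) now yields
\[
\frac{Cut_n(S)}{nk\eps}\longrightarrow\frac{2\eta_{d-1}}{d+1}\int_{S\cap\Omega}f^2\,b^{d+1}\,ds
=C_d\int_{S\cap C}f^{1-\frac1d}\rho^{1+\frac1d}\,ds .
\]
To finish, multiply by $n/|V^+|+n/|V^-|$. By the strong law of large numbers, this factor tends almost surely to $1/\mu(C^+)+1/\mu(C^-)$. \qed

\medskip
It remains to prove the lemmas. The first is the consistency of the histogram, argued as in \cite{MP20,CCS20}.

\begin{lemma}\label{lem:hist}
Assume (A1). Almost surely $\delta_n:=\sup_x|f_n(x)-\bar f_n(x)|\to0$. Consequently $f_n\le f_{\max}+1$ for large $n$, and $f_n(z_n)\to f(z)$ whenever $z_n\to z\notin\partial C$.
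\end{lemma}

\begin{proof}
For a binomial variable $Z$ and $w>0$, Bernstein's inequality gives $\mathbb{P}(|Z-\mathbb{E}Z|\ge w)\le2\exp(-w^2/(2\mathbb{E}Z+w))$. Each $N(Q)$ is binomial with mean at most $f_{\max}nh^d$, and only $O(h^{-d})=O(n)$ cubes meet $C$. So for fixed $\delta>0$,
\[
\mathbb{P}(\delta_n\ge\delta)\le O(n)\exp\left(-\frac{\delta^2\,nh^d}{2f_{\max}+\delta}\right).
\]
This is summable because $nh^d\gg\log n$, and the Borel--Cantelli lemma gives $\delta_n\to0$. The consequences follow since $\bar f_n\le f_{\max}$, $h\to0$, and $f$ is continuous off $\partial C$. \qed
\end{proof}

The second is a form of the classical consistency of nearest neighbor density estimates \cite{DW77}. It follows deterministically from the first.

\begin{lemma}\label{lem:nn}
Assume (A1) and $\delta_n\to0$. Let $j$ be admissible and put $u=(j/n)^{1/d}$.
\begin{itemize}
\item[(a)] If $z_n\to z\in\Omega$, then $D_{(j)}(z_n)/u\to(\eta_df(z))^{-1/d}$.
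\item[(b)] For large $n$ we have $D_{(j)}\le Mu$ on $C$, where $M=(2/(\gamma f_{\min}))^{1/d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a>0$ and let $B=B(x,au)$. Let $U$ be the union of the cubes contained in $B$, and $U'$ the union of the cubes that meet $B$. Since $U\subseteq B\subseteq U'$, and $|N(Q)/n-\mu(Q)|\le\delta_nh^d$ for every cube,
\[
|N(B)/n-\mu(B)|\le\delta_n\Leb(U')+f_{\max}\Leb(U'\setminus U).
\]
The set $U'\setminus U$ lies within distance $\sqrt d\,h\ll u$ of the sphere $\partial B$. So the right side is $o(u^d)$, uniformly in $x$. Divide by $u^d=j/n$. As $j\to\infty$, we may also omit $x$ from the count, and we obtain
\begin{equation}\label{eq:count}
\frac{N(B(x,au)\setminus\{x\})}{j}=\frac{\mu(B(x,au))}{u^d}+o(1)\qquad\text{uniformly in }x\in\Rd .
\end{equation}
The left side is at least $1$ exactly when $D_{(j)}(x)\le au$.

For $x=z_n$ the right side tends to $\eta_da^df(z)$. This limit exceeds $1$ if $a>(\eta_df(z))^{-1/d}$ and is less than $1$ if $a<(\eta_df(z))^{-1/d}$, which proves (a). For $x\in C$ and $a=M$, (A1) shows that the right side is at least $2+o(1)$, which proves (b). \qed
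\end{proof}

\end{document}
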